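# Sharp Limits of Prior Tuning for Discrete Minimax Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper measures how much a randomized classifier, such as the Softmin Discrete Minimax Classifier, can gain over a deterministic Bayes classifier with well-chosen priors. We consider $K$ classes, a finite partition with fixed class-conditional probabilities, and a loss $L$ that is zero on the diagonal and positive elsewhere. We introduce a constant $\kappa(L)$ and prove that, given any randomized classifier, there are priors all of whose Bayes classifiers multiply each of its class-conditional risks by at most $\kappa(L)$. For rational data, these priors are computed in polynomial time. The constant equals 2 for ordinal and negative-type losses and is at most 3 for metric losses, whereas the general bound from multiobjective optimization is $K$.

The factors 2 and 3 are best possible for these families. Moreover, $\kappa(L)$ is best possible for every loss when the labels allowed in each cell may be restricted. With ties broken by label order, we construct metric losses for which every prior loses a factor close to 3, even against a deterministic classifier. With the same tie rule and $K$ part of the input, the best priors are NP-hard to approximate within $2-\varepsilon$ for the loss $|k-l|$, and within $3-\varepsilon$ for metric losses.

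**Keywords** Minimax classifier · Bayes classifier · Randomized decision rule · Metric loss · Lower bounds

## 1 Introduction

In applications such as diagnosis or fault detection, the important classes are often rare and their proportions can change after training. It is then natural to judge a classifier by its largest class-conditional risk. A widespread way to reduce this risk is to keep the Bayes decision rule and to change only its priors. Statistical decision theory shows that exact optimality may also require randomization (Ferguson, 1967). This paper studies how much is lost by tuning the priors alone.

### 1.1 Class-conditional risks on a partitioned feature space

Let $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$, be the set of labels, and let $L_{kl}$ be the cost of predicting $l$ when the class is $k$. The feature space is partitioned into cells, called profiles and indexed by $\mathcal T=\{1,\dots,T\}$. Class $k$ falls in profile $t$ with probability $\hat p_{kt}$. We call $(\hat p_{kt})$ the *table*.

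Let $\mathbb S$ be the set of probability vectors on $\mathcal Y$, and let $\mathbb S(A)$ be the set of those supported on $A\subset\mathcal Y$. A classifier $\delta\in\Delta$ assigns a vector $\delta_t\in\mathbb S$ to each profile. Its class-conditional risks and its maximum risk are

$$\hat R_k(\delta)=\sum_{t\in\mathcal T}\hat p_{kt}\,(L\delta_t)_k,\qquad M(\delta)=\max_{k\in\mathcal Y}\hat R_k(\delta),\tag{1}$$

where $(L\nu)_k=\sum_lL_{kl}\nu_l$. Thus $M(\delta)$ is the largest average risk that a prior probability shift can cause.

### 1.2 Tuning the priors

The Discrete Minimax Classifier (DMC) of Gilet et al. (2020) is a deterministic Bayes classifier for the least favorable priors. Logit adjustment (Menon et al., 2021) and its distributionally robust version (Wei et al., 2023) likewise rescale the class probabilities of a pretrained model. Bourke et al. (2008) proved that reweighting the scores of an arbitrary multiclass classifier to minimize its total cost is NP-hard.

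Gilet et al. (2024) observed that the DMC can leave the risks far from equal, and introduced a randomized softmin version of it. Their Theorem 1 states that, under their assumptions and for suitable temperatures, its maximum risk is at most that of the DMC. It does not say how large the gain can be, which is the question studied here.

### 1.3 Dealing with randomization

Randomization is unnecessary when the class distributions have no atoms (Dvoretzky et al., 1951), or when the action space and the loss are convex (Hodges and Lehmann, 1950). Neither condition holds with finitely many profiles and labels. Narasimhan et al. (2022) optimize multiclass criteria with random mixtures of plug-in classifiers. Cotter et al. (2019) derandomize classifiers by thresholding or hashing, but the result need not be a Bayes classifier.

The closest earlier guarantee for a single Bayes classifier comes from multiobjective optimization. Minimizers of weighted sums approximate every solution of a $K$-objective minimization problem within a factor $K$, and this factor is tight in general (Glaßer et al., 2010; Bazgan et al., 2022). Here, this amounts to taking $\pi_k$ proportional to $1/\hat R_k(\delta)$. For the 0-1 loss, a folklore rounding argument gives the factor 2 for the maximum risk (see Subsection 2.2). We are not aware of an earlier bound independent of $K$ for ordinal, hierarchical or metric losses.

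### 1.4 Contributions and organization of the paper

Throughout, the class-conditional probabilities are fixed, and $L$ is zero on the diagonal and positive elsewhere.

- Section 2 reduces the possible gain of the softmin criterion to the ratio of two minimax values. It also explains why the least favorable priors and the softmin priors do not control this ratio.
- Section 3 introduces the constant $\kappa(L)$. It shows that one prior vector matches any given classifier within this factor, in all classes at once and however ties are broken.
- Section 4 proves the lower bounds. The factor 2 is attained by every ordinal or negative-type loss, and the factor 3 is approached by metric losses. With ties broken by label order, both are also NP-hardness thresholds, for the absolute loss and for metric losses respectively.
- Section 5 concludes and states what remains open.

## 2 Interest of the question

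This section recalls the two discrete minimax criteria and defines the ratio that we study.

### 2.1 Reminders on the discrete minimax criteria

For a weight vector $w\in\mathbb R^K$, the *score* of label $l$ on profile $t$ is

$$\xi_{lt}(w)=\sum_{k\in\mathcal Y}w_k\,\hat p_{kt}\,L_{kl}.\tag{2}$$

A classifier is Bayes for $\pi\in\mathbb S$ if and only if, on each profile, it only uses labels that minimize $\xi_{lt}(\pi)$. We write $\delta^B_\pi$ for the deterministic classifier that selects the smallest such label. The Bayes risk is $V_B(\pi)=\sum_t\min_l\xi_{lt}(\pi)$. A maximizer $\bar\pi$ of $V_B$ is called least favorable, and the DMC is $\delta^B_{\bar\pi}$.

We compare the two values

$$V^\star:=\min_{\delta\in\Delta}M(\delta)=V_B(\bar\pi),\qquad W^\star:=\min_{\pi\in\mathbb S}M(\delta^B_\pi).\tag{3}$$

The identity $V^\star=V_B(\bar\pi)$ is the minimax theorem for finite games.

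The softmin classifier $\delta^\lambda_\pi$ of Gilet et al. (2024) draws label $l$ on profile $t$ with probability proportional to $e^{-\lambda\xi_{lt}(\pi)}$. Let $V_\lambda(\pi)=\sum_k\pi_k\hat R_k(\delta^\lambda_\pi)$. These authors choose priors that make $\delta^\lambda_\pi$ an equalizer, meaning that all its class-conditional risks are equal. The next statement is a standard consequence of entropy smoothing (Nesterov, 2005).

**Proposition 1.** *For every $\lambda>0$, some $\pi\in\mathbb S$ satisfies $M(\delta^\lambda_\pi)=V_\lambda(\pi)$. Every such prior, and in particular every equalizing prior, satisfies*

$$V^\star\le M(\delta^\lambda_\pi)\le V^\star+\frac{T\log K}{\lambda}.$$

The proof is given in Appendix B.1. Hence $W^\star/V^\star$ is the largest gain that any classifier can achieve over prior tuning, and the softmin family reaches it as $\lambda\to\infty$.

### 2.2 How much can randomization gain?

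To bound $W^\star$, one needs good priors. The least favorable priors do not suffice as they stand: one badly broken tie can make $M(\delta^B_{\bar\pi})/V^\star$ arbitrarily large, even for $K=2$ (Appendix A.1).

Another candidate is a prior given by Proposition 1, since $\delta^B_\pi$ predicts a most probable label of $\delta^\lambda_\pi$. For the 0-1 loss this works by a folklore argument. A label that is not selected has probability at most $1/2$, so that $\hat R_k(\delta^B_\pi)\le2\hat R_k(\delta^\lambda_\pi)$. For other losses it fails: Appendix A.2 gives a tree distance for which it loses a factor $(K-1)/2$.

One could also round a randomized minimax classifier separately on each profile. However, the resulting labels need not come from common priors. The difficulty is that $K-1$ parameters must control all $T$ decisions.

### 2.3 Scope and assumptions

**Assumption 1.** *The table $(\hat p_{kt})$ is fixed, and all risks are computed from it. No claim is made about its estimation error.*

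**Assumption 2.** *The loss satisfies $L_{kk}=0$ for all $k$, and $L_{kl}>0$ for all $k\ne l$.*

We also allow a nonempty *menu* $B_t\subset\mathcal Y$ on each profile. A classifier respects the menus if $\delta_t\in\mathbb S(B_t)$ for all $t$. The main example is the set of labels that are tied under $\bar\pi$. When no menus are mentioned, $B_t=\mathcal Y$.

## 3 Approximation by deterministic Bayes classifiers

This section bounds the cost of prior tuning by a constant that depends only on the loss.

### 3.1 The tie constant of a loss

Suppose that the labels of a set $A$ are tied and that we cannot control which one is selected. We look for one lottery on $A$ whose expected loss bounds the loss of every possible selection, up to a factor.

**Definition 1.** *For a nonempty set $A\subset\mathcal Y$, let $\kappa_A$ be the smallest $c$ for which some $\nu\in\mathbb S(A)$ satisfies*

$$L_{kl}\le c\,(L\nu)_k\qquad\text{for all }k\in\mathcal Y\text{ and all }l\in A.\tag{4}$$

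*Let $\nu^A$ be a lottery attaining this minimum. The tie constant of $L$ is $\kappa(L)=\max_A\kappa_A$.*

After the change of variables $u=c\nu$, the pair $(\kappa_A,\nu^A)$ is obtained from a linear program. The constant does not change when the rows of $L$ are multiplied by positive class costs.

We call a loss *ordinal* if $L_{kl}$ is nonincreasing in $l$ for $l\le k$ and nondecreasing in $l$ for $l\ge k$. This covers all two-class losses, the 0-1 loss and the losses $|k-l|^q$ with $q>0$.

A loss has *negative type* if $L_{kl}=\|u_k-u_l\|_2^2$ for some Euclidean vectors $u_k$. This covers the Hamming loss between label vectors. It also covers distances in a class hierarchy: give $u_k$ one coordinate per edge, equal to the square root of its length if the edge lies above $k$, and to zero otherwise.

**Proposition 2.** *Every loss satisfies $2\le\kappa(L)\le K$. If $L$ is ordinal or has negative type, then $\kappa(L)=2$. If $L$ is a metric, then $\kappa(L)\le3$.*

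The proof is given in Appendix B.2.

### 3.2 Computation of the priors

**Theorem 1.** *Under Assumptions 1 and 2, let $\delta$ be any classifier respecting the menus $(B_t)$. There is a prior $\pi\in\mathbb S$ with positive entries such that every choice of labels $l_t\in\operatorname{argmin}_{l\in B_t}\xi_{lt}(\pi)$ satisfies*

$$\sum_{t\in\mathcal T}\hat p_{kt}\,L_{kl_t}\ \le\ \kappa(L)\,\hat R_k(\delta)\qquad\text{for all }k\in\mathcal Y.\tag{5}$$

*For rational data, such a prior can be computed in polynomial time.*

The idea is to rebuild $\delta$ from the lotteries $\nu^A$ without increasing any risk. Each profile keeps a current set of labels $C_t$, together with the family $\mathcal F_t$ of all values taken by $C_t$ so far. We solve

$$\begin{aligned}
\min_{y,z\ge0}\quad&\sum_{t}\sum_{l\in C_t}z_{tl}\\
\text{subject to}\quad&\sum_{A\in\mathcal F_t}y_{tA}+\sum_{l\in C_t}z_{tl}=1&&(t\in\mathcal T),\\
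&\sum_t\hat p_{kt}\Big(\sum_{A\in\mathcal F_t}y_{tA}(L\nu^A)_k+\sum_{l\in C_t}z_{tl}L_{kl}\Big)\le\hat R_k(\delta)&&(k\in\mathcal Y).
\end{aligned}\tag{6}$$

If some mass has to stay on individual labels, the dual solution provides weights that shrink the current sets.

> **Algorithm 1** Priors matching a given classifier
>
> **Input:** $L$, $(\hat p_{kt})$, $(B_t)$, $\delta$.
>
> 1. Set $C_t=B_t$ and $\mathcal F_t=\{B_t\}$ for all $t$. Set $r=0$.
> 2. Solve (6). If its value is zero, go to step 5.
> 3. Increase $r$ by one. Let $w^{(r)}\ge0$ be optimal dual variables of the $K$ risk constraints.
> 4. For all $t$, replace $C_t$ by $\operatorname{argmin}_{l\in C_t}\xi_{lt}(w^{(r)})$ and add this set to $\mathcal F_t$. Return to step 2.
> 5. Set $w^{(r+1)}=(1,\dots,1)$.
>
> **Output:** $\pi\propto\sum_{i=1}^{r+1}\eta^iw^{(i)}$, with $\eta>0$ as specified in Appendix B.3.

Appendix B.3 proves Theorem 1 and shows that $r\le K$. Breaking ties with a sequence of priors is classical (Wald and Wolfowitz, 1951). The new step is to generate the sequence from (6), so that the labels which survive are all acceptable.

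**Corollary 1.** *Under Assumptions 1 and 2,*

$$V^\star\le W^\star\le\kappa(L)\,V^\star.\tag{7}$$

*For rational data, a prior with $M(\delta^B_\pi)\le\kappa(L)V^\star$ can be computed in polynomial time. Moreover, such priors exist arbitrarily close to any least favorable $\bar\pi$, with $\delta^B_\pi$ also Bayes for $\bar\pi$.*

The proof is given in Appendix B.4. Thus, once the ties of the DMC are broken suitably, no classifier can divide its maximum risk by more than $\kappa(L)$. For comparison, the ratios of training maximum risks on the two-class databases in Table 2 of Gilet et al. (2024) are about 1.7 and 1.8.

### 3.3 Feature spaces without a partition

The existence statement extends to arbitrary class distributions, with an arbitrarily small additive error.

**Proposition 3.** *Under Assumption 2, let $P_1,\dots,P_K$ be distributions on any measurable feature space, and let $R_k$ denote the risk under $P_k$. For every randomized classifier $\delta$ and every $\varepsilon>0$, there is a prior all of whose Bayes classifiers $\delta'$ satisfy $R_k(\delta')\le\kappa(L)\,(R_k(\delta)+\varepsilon)$ for all $k$.*

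The proof is given in Appendix B.5.

## 4 Lower bounds

This section shows that the factors of Section 3 cannot be improved.

### 4.1 Arbitrary losses

We begin with two elementary examples.

**Proposition 4.** *For every loss, some table satisfies $W^\star\ge2V^\star>0$. For every $K$ and every $\varepsilon>0$, some loss and some table satisfy $W^\star\ge(K-\varepsilon)V^\star$ with $V^\star>0$.*

Together with (7), this shows that the largest gain from randomization is exactly 2 for each ordinal loss and for each loss of negative type. The next result shows that $\kappa(L)$ is the exact constant in Theorem 1 for every loss.

**Theorem 2.** *For every loss satisfying Assumption 2, there are a table, menus, and an equalizer classifier $\delta$ respecting them, such that every deterministic classifier $\delta'$ respecting them satisfies $M(\delta')\ge\kappa(L)\,M(\delta)>0$.*

Both results are proved in Appendix B.6. The example in Theorem 2 has only one profile shared between classes. Hence, in the presence of menus, controlling many profiles with common priors costs no more in the worst case than choosing a label on one profile.

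### 4.2 Metric losses

For a metric loss, rounding each profile separately costs at most a factor 2. Indeed, if $l$ minimizes $(L\nu)_l$, then $L_{kl}\le(L\nu)_k+(L\nu)_l\le2(L\nu)_k$. The following theorem shows that prior tuning costs strictly more. It uses no menus.

**Theorem 3.** *Let $0<\varepsilon<1$.*

1. *There are a metric loss and a table with a unique least favorable prior, such that every deterministic Bayes classifier $\delta'$ for this prior satisfies $M(\delta')\ge(3-\varepsilon)V^\star>0$.*
2. *There are a metric loss, a table and a deterministic classifier $\delta^0$ such that, with ties broken by label order,*

$$M(\delta^B_\pi)\ge(3-\varepsilon)\,M(\delta^0)>0\qquad\text{for all }\pi\in\mathbb S.$$

The proof is given in Appendix B.7. The second part must exclude very unbalanced priors, under which one class imposes its own label on a profile. We first force the average prior weight to stay within a constant factor of the smallest one. We then use profiles shared by sets of classes of many different sizes, and show that heavy classes can dominate only a small fraction of them.

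### 4.3 Computational lower bounds

Since $V^\star\le W^\star$, Corollary 1 approximates the best priors within a factor $\kappa(L)$. One might hope for a better factor from an algorithm that competes with $W^\star$ directly.

**Theorem 4.** *Fix $0<\varepsilon<1$. Let $K$ be part of the input, and let ties be broken by label order. It is NP-hard to compute a prior satisfying*

1. *$M(\delta^B_\pi)\le(2-\varepsilon)W^\star$, for the loss $L_{kl}=|k-l|$;*
2. *$M(\delta^B_\pi)\le(3-\varepsilon)W^\star$, for a metric loss given in the input.*

*Both statements hold even when the table consists of the frequencies of an explicitly listed training set.*

The proof is given in Appendix B.8. The source of hardness differs from that in Bourke et al. (2008). Here the scores are the exact Bayes scores of the table, so that minimizing an average cost is immediate.

## 5 Conclusion

This paper bounds the gain that the softmin criterion, or any other randomized rule, can obtain over prior tuning on a fixed table. The sharp factor is 2 for ordinal and negative-type losses, 3 for the family of metric losses, and $K$ for the family of all losses. One polynomial-time algorithm achieves all three bounds. Unless P = NP, the first two cannot be improved even against the best priors.

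Several questions remain open. Without menus, the worst ratio for an individual loss lies between 2 and $\kappa(L)$, and we do not determine it in general. For metric losses, if both the priors and a separate tie rule on each profile may be chosen freely, our bounds only place the worst ratio between 2 and 3. Finally, the example in Theorem 3(2) has a very large number of classes, and smaller examples would be of interest.

---

# Supplementary Material

A profile is *private* to class $k$ if only this class has positive mass on it. Label $k$ has zero cost there, and it is the unique Bayes label when $\pi_k>0$. In each example we describe the *shared* profiles and place the remaining mass of each class on a private profile.

## A Examples where natural priors fail

### A.1 Least favorable priors with a badly broken tie

Take $K=2$, the 0-1 loss, and one shared profile with masses $\tau\in(0,1)$ for class 1 and $1$ for class 2. Then $V_B(\pi)=\min\{\tau\pi_1,\pi_2\}$, so that $V^\star=\tau/(1+\tau)$. The two labels are tied at $\bar\pi$. The DMC selects label 1 and has maximum risk 1.

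### A.2 Equalizing softmin priors

Take $K=n+1$ with $n\ge3$. Labels $1,\dots,n$ are at mutual distance $\tau=1/(2n+2)$, and each is at distance 1 from label $K$. This is a tree distance, so $\kappa(L)=2$. One shared profile has mass 1 for each class $k\le n$ and mass $2/n$ for class $K$. Predicting label 1 there shows that $V^\star\le2/n$.

Let $\nu$ be the softmin distribution on the shared profile. Then

$$\hat R_k=\nu_K+\tau(1-\nu_K-\nu_k)\quad(k\le n),\qquad \hat R_K\ge\tfrac2n(1-\nu_K).$$

If $\nu_K\le1/(n+1)$, then $\hat R_K\ge2/(n+1)>\hat R_1$. An equalizer must therefore have $\nu_1=\dots=\nu_n$ and $\nu_K>1/(n+1)$. So $K$ is the unique Bayes label on the shared profile, and every equalizing prior satisfies

$$M(\delta^B_\pi)=1\ge\tfrac{K-1}{2}\,V^\star.$$

Equalizing priors exist for all large $\lambda$. Indeed, consider the priors with $\pi_1=\dots=\pi_n$, for which $\hat R_1=\dots=\hat R_n$. At $\pi_K=0$ we have $\nu_K<1/(n+1)$, hence $\hat R_K>\hat R_1$. At $\pi_K=1$, the reverse inequality holds for large $\lambda$. The intermediate value theorem gives an equalizer.

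## B Proofs

### B.1 Detailed proof of Proposition 1

Let $F(\pi)=-\lambda^{-1}\sum_t\log\sum_le^{-\lambda\xi_{lt}(\pi)}$. Differentiation gives $\partial F/\partial\pi_k=\hat R_k(\delta^\lambda_\pi)$. At a maximizer of $F$ on $\mathbb S$, the derivative toward the $k$-th vertex is $\hat R_k(\delta^\lambda_\pi)-V_\lambda(\pi)\le0$. Since $V_\lambda(\pi)$ is an average of the risks, this gives $M(\delta^\lambda_\pi)=V_\lambda(\pi)$.

For any $\pi$, let $H_t\le\log K$ be the entropy of the softmin distribution on profile $t$. Then $V_\lambda(\pi)=F(\pi)+\lambda^{-1}\sum_tH_t$, and $F(\pi)\le V_B(\pi)\le V^\star$. This proves the upper bound. The lower bound is the definition of $V^\star$. □

### B.2 Detailed proof of Proposition 2

*General bounds.* The uniform lottery gives $\kappa_A\le|A|$. For $A=\{a,b\}$, condition (4) with $(k,l)=(a,b)$ and $(b,a)$ gives $c\nu_b\ge1$ and $c\nu_a\ge1$. Hence $\kappa_A\ge2$. Since singletons have $\kappa_A=1$, we assume $|A|\ge2$ below.

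*Ordinal losses.* Let $\nu$ be uniform on $a=\min A$ and $b=\max A$. For $l\in A$, we have $L_{kl}\le\max\{L_{ka},L_{kb}\}\le2(L\nu)_k$.

*Negative type.* Choose $\nu\in\mathbb S(A)$ maximizing the variance $\rho^2=\sum_l\nu_l\|u_l-\bar u\|^2$, where $\bar u=\sum_l\nu_lu_l$. The derivative of the variance toward a vertex $l\in A$ is $\|u_l-\bar u\|^2-\rho^2$, which must be nonpositive. Therefore

$$L_{kl}\le(\|u_k-\bar u\|+\rho)^2\le2\big(\|u_k-\bar u\|^2+\rho^2\big)=2(L\nu)_k.$$

*Metrics.* Let $\nu$ be uniform on two points $a,b\in A$ at maximal distance. For $l\in A$,

$$L_{kl}\le\tfrac12(L_{ka}+L_{al})+\tfrac12(L_{kb}+L_{bl})\le(L\nu)_k+L_{ab}\le3(L\nu)_k,$$

because $L_{ab}\le L_{ka}+L_{kb}=2(L\nu)_k$. □

### B.3 Detailed proof of Theorem 1

*Feasibility.* The first program (6) is feasible, with $y=0$ and $z=\delta$. Suppose that the current program is feasible and has a positive value. Let $(y,z)$ be an optimal solution. Let $(\beta,w)$ be an optimal dual solution, where $\beta_t$ corresponds to the equality constraint of profile $t$. The dual constraints are $w\ge0$ and

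$$\beta_t\le\sum_l\nu^A_l\,\xi_{lt}(w)\quad(A\in\mathcal F_t),\qquad\beta_t\le1+\xi_{lt}(w)\quad(l\in C_t).\tag{8}$$

By complementary slackness,

$$z_{tl}>0\quad\Longrightarrow\quad\xi_{lt}(w)=\beta_t-1=\min_{l'\in C_t}\xi_{l't}(w).\tag{9}$$

Thus every label used by $z$ survives step 4. The families $\mathcal F_t$ only grow, so $(y,z)$ remains feasible for the next program.

*Termination.* Since the value is positive, some profile $t$ has a variable $z_{tl}>0$. Apply (8) with $A=C_t$, before the update. The $\nu^{C_t}$-average of the scores $\xi_{lt}(w)$ is at least $\beta_t$, while by (9) their minimum on $C_t$ is $\beta_t-1$. Hence these scores are not constant on $C_t$.

On the other hand, the scores of every earlier vector $w^{(i)}$ are constant on $C_t$, by construction. Scores are linear in the weights, so $w$ lies outside the span of the earlier vectors. The vectors $w^{(1)},\dots,w^{(r)}$ are therefore linearly independent, and $r\le K$.

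*Risk bound.* The last program has a solution with $z=0$. Choose any labels $l_t$ in the final sets $C_t$. The sets of $\mathcal F_t$ are nested, so $l_t$ belongs to all of them. Averaging (4) gives

$$L_{kl_t}\le\kappa(L)\sum_{A\in\mathcal F_t}y_{tA}\,(L\nu^A)_k.$$

Multiplying by $\hat p_{kt}$, summing over $t$ and using the risk constraints of (6) yields (5).

*Construction of one prior.* Consider the numbers $|\xi_{lt}(w^{(i)})-\xi_{l't}(w^{(i)})|$ for all $l,l',t$ and $i\le r+1$. If they all vanish, take $\eta=1$. Otherwise, let $g$ be the smallest nonzero one, let $G$ be the largest, and take $\eta=g/(3G)$. Then $\sum_{j>i}\eta^jG\le\eta^ig/2$.

Consequently, the scores under $\pi$ compare any two labels in the lexicographic order of their scores under $w^{(1)},\dots,w^{(r+1)}$. Every minimizer on $B_t$ thus belongs to the final set $C_t$. The term $w^{(r+1)}$ makes all entries of $\pi$ positive.

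*Running time.* The algorithm solves at most $K+1$ programs (6) and computes at most $T(K+1)$ lotteries $\nu^A$. Each program depends on earlier iterations only through the sets $C_t$ and $\mathcal F_t$. Taking basic optimal solutions, all coefficients, solutions and $\eta$ therefore have polynomial bit length. □

### B.4 Detailed proof of Corollary 1

A classifier $\delta$ with $M(\delta)=V^\star$ is the solution of a linear program. Theorem 1 with $B_t=\mathcal Y$ then gives (7) and the algorithm.

For the last claim, note that

$$V^\star=V_B(\bar\pi)\le\sum_k\bar\pi_k\hat R_k(\delta)\le V^\star.$$

So $\delta$ is Bayes for $\bar\pi$, and it respects the menus $B_t=\operatorname{argmin}_l\xi_{lt}(\bar\pi)$. Let $\pi'$ be given by Theorem 1 for these menus. For every sufficiently small $\eta>0$, the Bayes labels of $\pi=(1-\eta)\bar\pi+\eta\pi'$ are exactly the minimizers of $\xi_{lt}(\pi')$ on $B_t$. This prior has the required properties. □

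### B.5 Detailed proof of Proposition 3

We use a standard fixed-point fact.

**Lemma 1.** *Let $A\subset\mathcal Y$ be nonempty, and let $f_l:\mathbb S(A)\to\mathbb R$ be continuous for each $l\in A$. Some $\nu\in\mathbb S(A)$ is supported on $\operatorname{argmax}_{l\in A}f_l(\nu)$.*

*Proof.* The correspondence $\nu\mapsto\mathbb S(\operatorname{argmax}_lf_l(\nu))$ on the compact convex set $\mathbb S(A)$ has nonempty convex values and a closed graph. It has a fixed point by the theorem of Kakutani (1941). □

Let $p_k$ be the density of $P_k$ with respect to the probability measure $K^{-1}\sum_jP_j$, and set $\xi_l(\pi,x)=\sum_k\pi_kp_k(x)L_{kl}$. Define

$$A(\pi,x,s)=\Big\{l:\ \xi_l(\pi,x)\le\min_{l'}\xi_{l'}(\pi,x)+s\Big\},\qquad\gamma_\pi(x)=\frac1\varepsilon\int_0^\varepsilon\nu^{A(\pi,x,s)}\,ds.$$

Fix $x$ and $\pi$. For all but finitely many $s$, the set $A(\cdot,x,s)$ is constant in a neighborhood of $\pi$. By dominated convergence, the functions $f_k(\pi)=R_k(\gamma_\pi)-R_k(\delta)$ are continuous.

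The classifier $\gamma_\pi$ only uses labels whose score is within $\varepsilon$ of the minimum. Hence $\sum_k\pi_kf_k(\pi)\le\varepsilon$ for every $\pi$. At the prior given by Lemma 1, this sum equals $\max_kf_k(\pi)$. So $R_k(\gamma_\pi)\le R_k(\delta)+\varepsilon$ for all $k$.

Finally, every Bayes label $l$ at $x$ belongs to all the sets $A(\pi,x,s)$. By (4), $L_{kl}\le\kappa(L)(L\gamma_\pi(x))_k$. Integrating against $P_k$ concludes the proof. □

### B.6 Detailed proofs of Proposition 4 and Theorem 2

*Proof of Proposition 4.* Fix a label $a$, and let $b$ minimize $L_{al}$ over $l\ne a$. Take one profile shared by $a$ and $b$, with masses $c/L_{ab}$ and $c/L_{ba}$ for a small $c>0$. Label $a$ gives risk $c$ to class $b$, and every other label gives risk at least $c$ to class $a$. A fair lottery on $\{a,b\}$ has maximum risk $c/2$. Hence $W^\star\ge c\ge2V^\star$.

For the second claim, take a single profile. Set $L_{k,k+1}=1$, with indices modulo $K$, and set all other off-diagonal entries to $\tau\in(0,1)$. Every label has maximum risk 1. The uniform lottery has maximum risk $(1+(K-2)\tau)/K$, and it suffices to take $\tau$ small.

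In both cases $V^\star>0$ by (7). □

*Proof of Theorem 2.* Choose $A$ with $\kappa_A=\kappa(L)=:\kappa$. For $l\in A$ and $\nu\in\mathbb S(A)$, set

$$h_l(\nu)=\min_{k\ne l}\frac{(L\nu)_k}{L_{kl}}.$$

By the minimality of $\kappa_A$, we have $\min_{l\in A}h_l(\nu)\le1/\kappa$ for every $\nu\in\mathbb S(A)$. Lemma 1, applied to $-h_l$, gives a lottery $\nu$ whose support $B$ satisfies

$$h_l(\nu)\le1/\kappa\qquad\text{for all }l\in B.\tag{10}$$

If $B=\{l\}$, then $h_l(\nu)=1$, which contradicts $\kappa\ge2$. So $|B|\ge2$, and $c=\min_k(L\nu)_k$ is positive.

Take one shared profile, with menu $B$ and with mass $c/(L\nu)_k$ for class $k$. Private profiles have the full menu. The classifier that uses $\nu$ on the shared profile and the correct label elsewhere has all its risks equal to $c$. By (10), each label $l\in B$ gives some class $k$ a risk of at least $cL_{kl}/(L\nu)_k\ge\kappa c$. □

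### B.7 Detailed proof of Theorem 3

Both examples have *main* labels $J=\{1,\dots,n\}$ and some *auxiliary* labels. Distinct labels of the same kind are at distance 2. Distances between labels of different kinds lie in $[1,3]$. Any such assignment is a metric. Metrics of this form are classical in hardness proofs for location problems (Hochbaum and Shmoys, 1986). Auxiliary classes have only private profiles. We write $\pi(S)=\sum_{k\in S}\pi_k$.

**Part 1.** Take $n\ge5$ and auxiliary labels $U_1,\dots,U_n$. Label $U_j$ is at distance 3 from $j$ and at distance 1 from every other main label. All main classes have mass 1 on one shared profile. Then

$$V_B(\pi)\le\pi(J)+2\min_{j\in J}\pi_j\le1+\frac2n,$$

and the last inequality is an equality only for the uniform prior on $J$. Under this prior, each $U_j$ has score $1+2/n$, while each main label has the larger score $2-2/n$. This prior is therefore the unique least favorable one, and $V^\star=1+2/n$. A deterministic Bayes classifier selects some $U_j$, which gives risk 3 to class $j$. It remains to take $n$ large. □

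For the remaining constructions, we specify unnormalized masses $q_{kt}$ on the shared profiles, with row sums at most some number $Q$. The table is $\hat p_{kt}=q_{kt}/Q$, completed by private profiles. We call $Q\hat R_k$ the *load* of class $k$.

**Part 2.** Let $\tau\le1/4$ be the reciprocal of an integer. Set $r=40/\tau^2$ and $n=2^{2r}$. For each *level* $i\in\{r,\dots,2r-1\}$, set

$$s_i=2^i,\qquad\theta_i=6\,(2^{-r}-2^{-i}).$$

These numbers satisfy $\theta_i\ge0$ and

$$\theta_i+2/s_i<\tau,\qquad\theta_i+2/s_i<\theta_{i'}\quad\text{for }i'>i.\tag{11}$$

The auxiliary labels are the following.

- One label $Z$, at distance $1+\tau$ from every main label.
- For each level $i$, one label for every set $U\subset J$ of size $s_i-1$. It is at distance $1+\theta_i$ from the elements of $U$, and at distance 3 from the other main labels.

Within a level, sets with a larger sum of elements receive smaller label numbers. The shared profiles, with $Q=5$, are the following.

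- For each level $i$, one profile for every set $S\subset J$ of size $s_i$. Each $k\in S$ has mass $\big(r\binom{n-1}{s_i-1}\big)^{-1}$ on it. These profiles carry total mass 1 for each main class.
- For each $j\in J$, a *guard* profile $g_j$, with mass 3 for class $j$ and mass $\tau/(n-1)$ for every other main class.

Let $\delta^0$ predict $Z$ on every profile $S$, label $j$ on $g_j$, and the correct label on private profiles. Its largest load is $(1+\tau)+2\tau=1+3\tau$. Part 2 follows from the next lemma by taking $\tau$ small.

**Lemma 2.** *For every $\pi\in\mathbb S$, some main class has load at least $3(1-\tau)$ under $\delta^B_\pi$.*

*Proof. Step 1: the guards constrain the priors.* Any label other than $j$ on $g_j$ gives class $j$ a load of at least 3. We may therefore assume that $\delta^B_\pi$ selects $j$ on $g_j$ for every $j\in J$. In particular $\pi(J)>0$, since otherwise all guards would receive the same label.

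Let $a_j=\pi(J\setminus\{j\})/(n-1)$. Comparing labels $j$ and $Z$ on $g_j$ gives $2\tau a_j\le(1+\tau)(\tau a_j+3\pi_j)$. Since $\tau\le1/4$,

$$a_j\le5\pi_j/\tau\qquad(j\in J).\tag{12}$$

It follows that every main class has positive weight. From now on, $j$ is the smallest index minimizing $\pi_j$ on $J$.

*Step 2: class $j$ pays 3 on regular profiles.* A profile $S\ni j$ of level $i$ is called *regular* if $\pi_k\le s_i\pi_j/4$ for all $k\in S$. Fix such a profile. Up to a common factor, the scores are $\sigma(l)=\sum_{k\in S}\pi_kL_{kl}$. Since $\pi(S)\ge s_i\pi_j$,

$$\sigma(S\setminus\{j\})\le(1+\theta_i)\pi(S)+2\pi_j\le(1+\theta_i+2/s_i)\,\pi(S).$$

By (11), each of the following labels has a strictly larger score.

- A main label has score at least $2(\pi(S)-\pi(S)/4)=\tfrac32\pi(S)$, by regularity.
- Label $Z$ has score $(1+\tau)\pi(S)$.
- A set of level $i'>i$ has score at least $(1+\theta_{i'})\pi(S)$.

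Now let $U\ni j$ be a set of level $i'\le i$. Since $|U|<|S|$, there is some $k\in S\setminus U$. The set $U'=(U\setminus\{j\})\cup\{k\}$ satisfies

$$\sigma(U')-\sigma(U)=(2-\theta_{i'})(\pi_j-\pi_k)\le0.$$

In case of equality we have $k>j$, so $U'$ has a smaller label number than $U$. In either case $U$ is not selected. The selected label is therefore a set that does not contain $j$, and it is at distance 3 from $j$.

*Step 3: most profiles are regular.* Among the profiles of level $i$ that contain $j$, a given $k\ne j$ belongs to a fraction $(s_i-1)/(n-1)$. Distinct powers of two that are smaller than $x$ have sum at most $2x$. By a union bound and (12), the mass of class $j$ on irregular profiles is at most

$$\frac1r\sum_{k\in J\setminus\{j\}}\ \sum_{i:\ s_i<4\pi_k/\pi_j}\frac{s_i}{n-1}\ \le\ \frac{8a_j}{r\pi_j}\ \le\ \frac{40}{r\tau}=\tau.$$

Class $j$ thus has mass at least $1-\tau$ on regular profiles, and its load is at least $3(1-\tau)$. □

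### B.8 Detailed proof of Theorem 4

We reduce from 3-SAT with three distinct variables in each clause. The negation of a literal $\ell$ is denoted by $\bar\ell$, and priors are specified up to normalization. For fixed $\varepsilon$, both tables have polynomial size and a polynomially bounded common denominator. They are therefore the frequencies of training sets of polynomial size.

#### The absolute loss

Fix an integer $N\ge2$ and set $Q=3N$. Each class that appears in a shared profile is declared *left* or *right*. Let $n$ bound the number of classes on each side, and set $D=3Nn$ and $K=D+1$. Left classes receive labels in $\{1,\dots,n\}$, and right classes receive labels in $\{K-n+1,\dots,K\}$.

The weight of class $k$ on profile $t$ is $\pi_kq_{kt}$. The difference $Q(\xi_{l+1,t}-\xi_{lt})$ equals the weight of the classes $k\le l$ minus the weight of the classes $k>l$, and it is nondecreasing in $l$. Hence, on a shared profile, $\delta^B_\pi$ selects a label in the left block if the left weight is at least the right weight. Otherwise it selects a label in the right block.

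A class *wins* a shared profile if the selected label is on its side, and *loses* it otherwise. Let $\mu_k$ be the total mass lost by class $k$. Then

$$\mu_k(D-2n)\ \le\ \text{load of }k\ \le\ \mu_kD+3Nn=(\mu_k+1)D,\tag{13}$$

where the upper bound assumes $\pi_k>0$.

*Encoding the formula.* Introduce one left class $o$, and one right class for each literal. For a set $E$ of literals, put $b(E)=\sum_{\ell\in E}(\pi_\ell-\pi_o)$. Consider the following constraints.

- For each clause $\ell_1\vee\ell_2\vee\ell_3$: $b(E_1)>0$ or $b(E_2)>0$, where $E_1=\{\ell_1\}$ and $E_2=\{\ell_2,\ell_3\}$.
- For each variable, with literals $\ell$ and $\bar\ell$: $b(E_1)\le0$ or $b(E_2)\le0$, where $E_1=\{\ell\}$ and $E_2=\{\bar\ell\}$.

If all constraints hold, the literals with $\pi_\ell>\pi_o$ are consistent and meet every clause. So the formula is satisfiable. Conversely, given a satisfying assignment, give weight 2 to $o$, weight 4 to true literals and weight 1 to false literals. Then all constraints hold, and no $b(E_h)$ vanishes.

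*Enforcing a constraint.* Let $m=2N^3+1$. Each constraint receives new classes $v_0,\dots,v_m$ on alternating sides. Class $v_0$ is right for a clause and left for a variable. Since $m$ is odd, $v_m$ and $v_0$ are on opposite sides. We add the following profiles.

| Profile | Masses |
|---|---|
| $e_h$, $h=1,2$ | $N$ for $v_0$; $1$ for $v_1$; $\gamma$ for each $\ell\in E_h$; $\gamma\lvert E_h\rvert$ for $o$ |
| $c_1$ | $2N$ for $v_1$; $N+1$ for $v_2$ |
| $c_i$, $2\le i<m$ | $N$ for $v_i$; $N+1$ for $v_{i+1}$ |
| $c_m$ | $N$ for $v_m$; $1$ for $v_0$ |

Here $1/\gamma$ is four times the number of constraints. Class $o$ and the literal classes thus have shared mass at most 1, and all row sums are at most $3N$.

*Satisfiable formulas.* Use the weights above for $o$ and for the literals. Set $\pi_{v_i}=\eta3^{-i}$ for $1\le i\le m$ and $\pi_{v_0}=\eta3^{-m-1}$. Give positive weights to all remaining classes.

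Each $v_i$ with $i\ge1$ wins $c_i$. For small $\eta$, profile $e_h$ is decided by the sign of $b(E_h)$, so $v_0$ wins $e_1$ or $e_2$. Hence $\mu_k\le N+1$ for every class. By (13), $QW^\star\le(N+2)D$.

*Unsatisfiable formulas.* Suppose that some prior gives $\mu_k<2N$ for every class. For each constraint, $v_1$ must win $c_1$. Inductively, $v_i$ loses $c_{i-1}$ and must win $c_i$, for $2\le i\le m$. Comparing the weights on these profiles gives

$$\pi_{v_1}\ \ge\ \frac{(1+1/N)^{m-1}}{2N}\,\pi_{v_0}\ \ge\ N\pi_{v_0},$$

where the last step is Bernoulli's inequality. Class $v_0$ must also win some $e_h$.

- For a clause, this means $N\pi_{v_0}-\pi_{v_1}+\gamma b(E_h)>0$, so $b(E_h)>0$.
- For a variable, this means $\pi_{v_1}-N\pi_{v_0}+\gamma b(E_h)\le0$, so $b(E_h)\le0$.

All constraints then hold, which is a contradiction. By (13), $QW^\star\ge2N(D-2n)\ge(2N-2)D$.

The gap between the two cases is $(2N-2)/(N+2)$, which exceeds $2-\varepsilon$ for large $N$. Since $M(\delta^B_\pi)$ can be evaluated in polynomial time, the first statement follows. □

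#### Metric losses

Fix $\tau$ as in Appendix B.7. For each clause $C$, take a copy of the construction of Part 2, keeping the label order within the copy. Add to it three auxiliary labels $Z_{C,\ell}$, one for each $\ell\in C$. Each is at distance $1+\tau$ from the main labels of the copy, and at distance 2 from its other auxiliary labels. Labels in different copies are at distance 3.

Add one class for each literal. These classes are at mutual distance 7. They are at distance 4 from every label in the copies, except that

$$L_{\ell,Z_{C,\ell}}=7/2,\qquad L_{\bar\ell,Z_{C,\ell}}=9/2.$$

The union of the copies is a metric space with nonzero distances in $[1,3]$, and the distances from literals to this space lie in $[7/2,9/2]$. All triangle inequalities therefore hold.

On every profile $S$ of copy $C$, add mass $\gamma$ for each of the six classes $\ell,\bar\ell$ with $\ell\in C$. Here $1/\gamma$ is seven times the total number of such profiles. A literal class thus receives a load of at most 1 from shared profiles. The guards are unchanged, and $Q=5$.

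*Satisfiable formulas.* Give weight 2 to true literals, weight 1 to false literals, and a small weight $\eta>0$ to every other class. On a profile $S$ of copy $C$, the literal classes contribute to the score as follows:

- $35.5\gamma$ for a label $Z_{C',\ell}$, when $\ell$ is true and its variable occurs in $C$;
- at least $36\gamma$ for every other label in the copies;
- at least $49\gamma$ for a literal label.

For small $\eta$, the selected label is of the first kind. Since $C$ is satisfied, a label of this kind exists with $C'=C$. The main classes of the copy strictly prefer it to those with $C'\ne C$. So the selected label is at distance $1+\tau$ from them.

On a guard $g_j$, label $j$ has unnormalized score $2\tau\eta$, while every other label has at least $3\eta$. Hence $QW^\star\le1+3\tau$.

*Unsatisfiable formulas.* Fix any prior. The literals with $\pi_\ell>\pi_{\bar\ell}$ are consistent, so some clause $C$ has $\pi_\ell\le\pi_{\bar\ell}$ for all $\ell\in C$. We apply the proof of Lemma 2 to its copy. Steps 1 and 3 do not involve literal classes and are unchanged.

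In Step 2, each label was excluded by comparison with a set label of the same copy. The literal classes add the same amount to the scores of all original labels of the copy, so these comparisons remain valid. They add at least this amount to each $Z_{C,\ell}$, which is therefore excluded in the same way as $Z$.

On a regular profile, the selected label is thus a set that does not contain $j$, or a label outside the copy. In both cases its distance from $j$ is at least 3. Hence $QW^\star\ge3(1-\tau)$.

For fixed $\tau$, each copy has constant size. The gap $3(1-\tau)/(1+3\tau)$ exceeds $3-\varepsilon$ for small $\tau$, which proves the second statement. □
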